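\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\hat{\mathcal{S}}}
\newcommand{\hPi}{\hat{\Pi}}
\newcommand{\Qb}{\bar{Q}}
\newcommand{\mix}{\mathrm{mix}}

\title{A Second-Moment Proof of Asymptotic Normality for Sieve TMLE\\ and the Targeted Highly Adaptive Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the asymptotic normality theorem of Rodriguez, Diaz-Ordaz, Lehmann and van der Laan for targeted estimators of functions such as the dose-response curve (DRC). The original argument rests on entropy integrals for higher-order Highly Adaptive Lasso (HAL) classes. We replace these by one second-moment bound, obtained from a cosine series and the Cauchy--Schwarz inequality. The proof treats fixed and data-adaptive sieves together. For the DRC it needs nuisance rates of only $n^{-1/3}$ in $L^2(P_0)$, and it removes three side conditions. One hypothesis of the original statement, uniform approximation of a whole variation-norm ball, is satisfied by no spline sieve. We therefore assume only the instances of approximation that the original proof uses, and show by example that the two concerning the adaptive sieve cannot be omitted.
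\end{abstract}

\section{Introduction}

A targeted minimum loss estimator (TMLE) adjusts an initial fit until the efficient score equation of a parameter is solved, and then evaluates the parameter at the adjusted fit \citep{vdLR}. A function that is not pathwise differentiable has no such equation, but its projection onto a finite-dimensional working model often does. \citet{RDLL}, henceforth RDLL, apply TMLE to projections of growing dimension. Their main theorem says that the resulting estimator is asymptotically linear and pointwise normal, even if the data choose the working model. The aim of this article is a simpler proof of that theorem.

The principal example is the DRC. We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, where the dose $A$ and the covariates $W$ form a vector $X=(A,W)\in[0,1]^{\bar d}$. The target is
\[
\psi_0(a)=E_0\Qb_0(a,W),\qquad \Qb_0(X)=E_0(Y\mid X),
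\]
and $g_0(a\mid W)$ denotes the conditional density of the dose. RDLL place $\psi_0$, $\Qb_0$ and $g_0$ in HAL classes of orders $k,\bar k,m\ge1$. The HAL ball $D^{(k)}_M$ consists of the limits of linear combinations of $k$-th order tensor-product splines with coefficients of $L_1$-norm at most $M$ \citep{vdL23}. The working model has dimension $J\approx n^{1/(2k^*+1)}$, where $k^*=k+1$, and the standard error has order $(J/n)^{1/2}$. For the DRC their result is Theorem~4.2, with Theorem~3.4 as the fixed-sieve case. Theorems~6.5 and~6.3 are the versions for general target functions, in which the main remainder bounds become hypotheses.

Our starting point is that $J$ is at most about $n^{1/5}$, so there is no need for sharp empirical process bounds. We expand the whole vector of $J$ coefficients and bound the Euclidean norm of the remainder through second moments. This gives an error of order $Jn^{-2/3}$ at all doses simultaneously, which is negligible. No covering numbers, chaining or sup-norm rates for HAL enter. The smoothness condition of RDLL's Theorem~3.4 and the entropy and bias conditions of their Lemma~4.1 are not needed.

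The hypotheses require one correction. RDLL assume that $J$ splines approximate all of $D_M^{(k)}$ uniformly at rate $J^{-k^*}$. This is impossible (Proposition~\ref{prop:width}), so that, read word for word, their theorems hold vacuously. We make no use of this. We derive all of their conclusions from the individual approximation bounds that their proofs invoke, together with nuisance, moment and nondegeneracy conditions that those proofs partly leave implicit. Section~\ref{sec:assumptions} gives the origin of each condition.

Several ingredients are adapted from earlier work. The doubly robust structure of the DRC is due to \citet{KMMS}. \citet{SC} project a doubly robust signal onto a growing basis, building on \citet{BCCK}, and they also control the nuisance remainder in Euclidean norm. They use cross-fitting, which the present estimator does not. \citet{Andrews} obtains stochastic equicontinuity from series expansions, and our division of a series into a head and a tail follows the treatment of kernel classes by \citet{Mendelson}. The connection between mixed first derivatives and the dimension-free rate $n^{-1/3}$ appears in \citet{HAR}. The comparison of a selected model with a fixed companion comes from \citet{vdL23}, and is used by \citet{Hou} and RDLL.

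Section~\ref{sec:setup} defines the estimators and states the assumptions. Section~\ref{sec:expansion} establishes the linear expansion, and Section~\ref{sec:adaptive} proves the main theorem. Section~\ref{sec:lasso} treats the LASSO targeting step and Section~\ref{sec:general} treats general target functions. Section~\ref{sec:discussion} is a discussion. The Appendix examines the hypotheses and is not used in the proofs.

\begin{table}[t]
\centering
\caption{Notation, and its counterpart in RDLL.}
\begin{tabular}{lll}
\toprule
\textbf{Notation} & \textbf{Description} & \textbf{In RDLL}\\
\midrule
$\cS$; $J$ & Fixed sieve; its dimension & $D^{(k)}(\mathcal R_\lambda)$; $n(\lambda)$\\
$\hS$ & Sieve used in the targeting step & $D^{(k)}(\mathcal R_{\lambda,n})$\\
$\Pi\psi_0$ & Projection of the target onto $\cS$ & $\Psi_\lambda(P_0)$\\
$\Pi\psi_n^*$; $\hPi\psi_n^*$ & Fitted curve projected onto $\cS$; onto $\hS$ & $\Psi_\lambda(P^*_{n,\lambda})$; $\Psi_{\lambda,n}(P^*_{n,\lambda})$\\
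$D_{K_a}$ & Canonical gradient of the projection at $a$ & $D^*_{\Psi_\lambda(),a,P_0}$\\
$r_n$ & Order of the standard error & $(n(\lambda)/n)^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Sieve TMLE of the DRC}\label{sec:setup}

We write $Pf=\int f\,dP$, $P_n$ for the empirical measure, $\|\cdot\|_{P_0}$ for the $L^2(P_0)$-norm and $|\cdot|$ for the Euclidean norm. The symbols $O^+$ and $O_P^+$ hide a fixed power of $\log n$. Constants $c,C>0$ do not depend on $n$ and may change between occurrences. As in RDLL, $J$ equals $n^{1/(2k^*+1)}$ up to logarithmic factors, and we put $r_n=(J/n)^{1/2}$. Since $k\ge1$,
\begin{equation}\label{eq:J}
J=O^+(n^{1/5}),\qquad J^{-k^*}=O^+(n^{-2/5}),\qquad Jn^{-2/3}=r_n\,O^+(n^{-1/15}).
\end{equation}

\subsection{The projection and its canonical gradient}

A working model is the span of finitely many of the functions $1,a,\dots,a^k$ and $(a-u)_+^k$, $0<u<1$. The points $u$ that occur are its knots, and they divide $[0,1]$ into cells. Fix a weight $\omega$ and let $\langle f,h\rangle=\int_0^1fh\,\omega\,da$, with norm $\|\cdot\|$. Let $\cS$ be a nonrandom working model with orthonormal basis $\phi=(\phi_1,\dots,\phi_J)^\top$. The orthogonal projection onto $\cS$ is
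\[
\Pi f(a)=\langle K_a,f\rangle,\qquad K_a=\phi(a)^\top\phi,\qquad \|K_a\|=|\phi(a)|.
\]
With $\varepsilon=Y-\Qb_0(X)$, define for any bounded scalar or vector function $h$
\begin{equation}\label{eq:D}
D_h(O)=\frac{h(A)\omega(A)}{g_0(A\mid W)}\,\varepsilon+\langle h,\Qb_0(\cdot,W)-\psi_0\rangle .
\end{equation}
Along a submodel with score $s$, the derivative of $\langle h,\psi_0\rangle$ is $P_0[D_hs]$. The two terms of \eqref{eq:D} are scores for $Y\mid X$ and for $W$. Thus $D_{K_a}$ is the canonical gradient of $\Pi\psi_0(a)$. Our proofs use only the formula \eqref{eq:D}.

\subsection{The estimator}

Given estimators $\Qb_n^*$ and $g_n$, define the fitted curve and the score in direction $h$ by
\[
\psi_n^*(a)=P_n\Qb_n^*(a,W),\qquad
S_n(h)=P_n\Big[\frac{h(A)\omega(A)}{g_n(A\mid W)}\{Y-\Qb_n^*(X)\}\Big].
\]
Let $\hS$ be a working model, possibly data dependent, with projection $\hPi$. We call $\Qb_n^*$ a \emph{sieve TMLE for $\hS$} if $S_n(h)=0$ for all $h\in\hS$. The estimator of the DRC is then $\hPi\psi_n^*$.

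RDLL obtain such a fit from an initial estimator $\Qb_n$ by minimizing
\begin{equation}\label{eq:loss}
L_n(s)=\tfrac12P_n\Big[\frac{\omega}{g_nv_n}\,(Y-\Qb_n-v_ns)^2\Big],\qquad v_n=\omega\ \text{ or }\ v_n=\omega/g_n,
\end{equation}
over $s\in\hS$, and setting $\Qb_n^*=\Qb_n+v_ns_n$ at the minimizer $s_n$. Indeed, the derivative of $L_n$ at $s_n$ in direction $h$ is $-S_n(h)$.

\subsection{Assumptions}\label{sec:assumptions}

For a continuous function $f$ on a cube $[0,1]^p$, let
\[
\|f\|_\mix=\max_{U\subset\{1,\dots,p\}}\|\partial_Uf\|_\infty,\qquad
N_n(f)=n^{1/3}\|f\|_{P_0}+\|f\|_\mix,
\]
where $\partial_U$ takes one weak derivative in each coordinate of $U$, and $\partial_\emptyset f=f$. We call a sequence of random functions $f_n$ \emph{small} if $N_n(f_n)=O_P^+(1)$. By the Leibniz rule,
\begin{equation}\label{eq:leibniz}
N_n(fh)\le C\,N_n(f)\,\|h\|_\mix,\qquad \|1/h\|_\mix\le C(1+\|h\|_\mix)^p\quad\text{if }h\ge c .
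\end{equation}
A HAL basis function of order at least one is a product of bounded Lipschitz functions of single coordinates. Hence $\|f\|_\mix\le CM$ on $D_M^{(i)}$ for each $i\ge1$. This is the only property of the HAL classes that we need.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item[{\rm(B1)}] {\bf Positivity and nondegeneracy:} $g_0,g_n\ge c$ and $E_0|\varepsilon|^3<\infty$. The functions $\omega(a)$, $E_0(\varepsilon^2\mid X)$ and $|\phi(a)|^2/J$ take values in $[c,C]$.
\item[{\rm(B2)}] {\bf Nuisance fits:} $\|\Qb_0\|_\mix$ and $\|g_0\|_\mix$ are finite, and $\Qb_n^*-\Qb_0$ and $g_n-g_0$ are small.
\item[{\rm(B3)}] {\bf Approximation of the fixed sieve:} $\max_j\inf_{s\in\hS}\|\phi_j-s\|_\infty=O_P^+(J^{-k^*})$.
\item[{\rm(B4)}] {\bf Undersmoothing:} $\|\Pi\psi_0-\psi_0\|_\infty=o(r_n)$ and $\|\hPi\psi_n^*-\Pi\psi_n^*\|_\infty=o_P(r_n)$.
\end{enumerate}
\end{assumption}

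For a fixed sieve, $\hS=\cS$, condition (B3) and the second half of (B4) hold trivially.

\medskip\noindent{\bf Remark (origin of the conditions):}
Condition (B1) spells out positivity and the unspecified regularity that RDLL use to obtain a variance of order $J$ and a central limit theorem. Condition (B2) is weaker than what the proofs of their Theorems~3.4 and~4.2 use. There $\Qb_n^*$ and $g_n$ lie in HAL balls of order at least one and converge at rate $O_P^+(n^{-2/5})$ or faster. Conditions (B3) and (B4) replace their uniform approximation hypotheses. The first is the rate they assume for the residuals $f_{j,n}$ in the proof of Lemma~4.1 and in the remark that follows it. The second consists of the two bounds that they read off from those hypotheses, after undersmoothing, at the end of the proofs of Theorems~4.2 and~6.5.

\section{Linear expansion of the projection on a fixed sieve}\label{sec:expansion}

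\subsection{A second-moment bound for small functions}

The following lemma turns a variance bound for fixed functions into a bound for all functions at once, and hence for data-dependent ones.

\begin{lemma}\label{lem:moment}
Let $T_n$ be a random continuous linear map from $C([0,1]^p)$ to a Euclidean space, whose dimension may depend on $n$. Suppose that $E|T_nf|^2\le t_n^2\|f\|_{P_0}^2$ for every nonrandom $f$. Then there is a random variable $Z_n=O_P^+(t_nn^{-1/6})$ such that, almost surely,
\[
|T_nf|\le Z_nN_n(f)\qquad\text{for all $f$ with }\|f\|_\mix<\infty .
\]
\end{lemma}

\begin{proof}
For $\ell\in\{0,1,\dots\}^p$ put $\chi_\ell(x)=\prod_i\cos(\pi\ell_ix_i)$ and $w_\ell=\prod_i\max(1,\ell_i)$. Let $c_\ell$ be the cosine coefficients of $f$. Integrate by parts once in each coordinate with $\ell_i>0$. There are no boundary terms, since the sines vanish at $0$ and $1$. Bessel's inequality, applied to each $\partial_Uf$, then gives
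\[
\sum_\ell w_\ell^2c_\ell^2\le C\|f\|_\mix^2 .
\]
As $\sum_\ell w_\ell^{-2}<\infty$, the series $\sum_\ell c_\ell\chi_\ell$ converges uniformly to $f$.

Let $L=n^{1/3}$. For $t\ge1$, the number of $\ell$ with $w_\ell\le t$ is at most $t\sum_{w_\ell\le t}w_\ell^{-1}\le t(2+\log t)^p$. Summing over dyadic ranges gives $\sum_{w_\ell>L}w_\ell^{-2}=O^+(1/L)$.

Let $\Gamma$ be the $L^2(P_0)$-projection onto the span of $\{\chi_\ell:w_\ell\le L\}$, and let $(b_i)$ be an $L^2(P_0)$-orthonormal basis of that span. It has $O^+(L)$ elements. Write $f=\Gamma f+\sum_\ell c_\ell(\chi_\ell-\Gamma\chi_\ell)$. For $w_\ell\le L$ the function $\chi_\ell-\Gamma\chi_\ell$ is $P_0$-null, so $T_n$ annihilates it almost surely. By Cauchy--Schwarz,
\[
|T_nf|\le\|f\|_{P_0}\Big(\sum_i|T_nb_i|^2\Big)^{1/2}
+C\|f\|_\mix\Big(\sum_{w_\ell>L}w_\ell^{-2}\,|T_n(\chi_\ell-\Gamma\chi_\ell)|^2\Big)^{1/2}.
\]
Neither sum involves $f$. Since $\|\chi_\ell-\Gamma\chi_\ell\|_{P_0}\le1$, their expectations are $O^+(t_n^2L)$ and $O^+(t_n^2/L)$. Markov's inequality completes the proof.
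\end{proof}

If $f_n$ is small, then so is $f_n^2$, by \eqref{eq:leibniz}. The lemma with $T_n=P_n-P_0$ and $t_n=n^{-1/2}$ therefore gives
\begin{equation}\label{eq:emp}
P_nf_n^2=\|f_n\|_{P_0}^2+(P_n-P_0)f_n^2=O_P^+(n^{-2/3}).
\end{equation}

\subsection{The expansion}

Put $\Delta=\Qb_n^*-\Qb_0$ and $\gamma=1/g_n-1/g_0=(g_0-g_n)/(g_ng_0)$. Both are small under (B1) and (B2), by \eqref{eq:leibniz}. The next lemma does not assume that any score equation is solved.

\begin{lemma}\label{lem:expansion}
Under {\rm(B1)} and {\rm(B2)}, the vector $\rho_n=\langle\phi,\psi_n^*-\psi_0\rangle-P_nD_\phi+S_n(\phi)$ satisfies $|\rho_n|=O_P^+(J^{1/2}n^{-2/3})$. Consequently, uniformly in $a$,
\begin{equation}\label{eq:expansion}
\Pi\psi_n^*(a)-\Pi\psi_0(a)=P_nD_{K_a}-S_n(K_a)+O_P^+(Jn^{-2/3}).
\end{equation}
\end{lemma}

\begin{proof}
Let $H=\omega(A)\phi(A)$, so that $|H|\le CJ^{1/2}$. Substituting
\[
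\psi_n^*-\psi_0=P_n\{\Delta(\cdot,W)+\Qb_0(\cdot,W)-\psi_0\},\qquad
S_n(\phi)=P_n[H(1/g_0+\gamma)(\varepsilon-\Delta)]
\]
gives the identity
\[
\rho_n=P_n[H\varepsilon\gamma]+P_n\big[\langle\phi,\Delta(\cdot,W)\rangle-H\Delta/g_0\big]-P_n[H\gamma\Delta].
\]
For a nonrandom $f$ we have $E_0(H\varepsilon f\mid X)=0$ and $E_0(Hf/g_0\mid W)=\langle\phi,f(\cdot,W)\rangle$. So if $f$ replaces $\gamma$ or $\Delta$, each of the first two terms is an average of independent centered vectors with second moment at most $CJ\|f\|_{P_0}^2$. Lemma~\ref{lem:moment} with $t_n=Cr_n$ shows that both terms are $O_P^+(J^{1/2}n^{-2/3})$. The third has norm at most $CJ^{1/2}(P_n\gamma^2\,P_n\Delta^2)^{1/2}$, which is of the same order by \eqref{eq:emp}. Multiplying $\rho_n$ by $\phi(a)^\top$ gives \eqref{eq:expansion}.
\end{proof}

\subsection{The leading term}

The term $P_nD_{K_a}$ is an average of independent variables, and its treatment is standard. For later use we allow $\cS$ to be spanned by $J\le n$ tensor-product splines on $[0,1]^d$.

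\begin{lemma}\label{lem:clt}
Let $G_x$, $x\in[0,1]^d$, be nonrandom functions of $O$ with $P_0G_x=0$, such that $x\mapsto G_x(o)$ belongs to $\cS$ for every $o$. Put $\sigma_n^2(x)=P_0G_x^2/J$ and $\tau=(nJ/\log n)^{1/2}$. Suppose that
\begin{equation}\label{eq:M}
c\le\sigma_n^2(x)\le C,\qquad nP_0\sup_x|G_x|^q=o(\tau^q)\quad\text{for some }q>2 .
\end{equation}
Then $P_nG_x/\{r_n\sigma_n(x)\}\Rightarrow N(0,1)$ for each $x$, and $\sup_x|P_nG_x|=O_P(r_n\sqrt{\log n})$. Under {\rm(B1)} and {\rm(B2)}, condition \eqref{eq:M} holds for $G_a=D_{K_a}$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:M} implies Lyapunov's condition, which gives the normal limit.

An element of $\cS$ is a polynomial of bounded degree on each of at most $(J+1)^d$ boxes. Its sup-norm is thus at most $C$ times its largest absolute value on a fixed set of $O(J^d)$ points. By \eqref{eq:M}, with probability tending to one, $P_nG_x=P_n\tilde G_x$ for all $x$, where $\tilde G_x=G_x1(|G_x|\le\tau)$. Moreover $|P_0\tilde G_x|\le P_0G_x^2/\tau\le Cr_n\sqrt{\log n}$. Bernstein's inequality gives
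\[
\Pr\big\{|(P_n-P_0)\tilde G_x|>Br_n\sqrt{\log n}\big\}\le2n^{-B^2/(2C+2B)},
\]
and a union bound with a large constant $B$ proves the second claim.

For $h=K_a$, the two terms of \eqref{eq:D} are uncorrelated. The first has variance of exact order $\|K_a\|^2\asymp J$, and the second is bounded by $C\|K_a\|$. Also $\sup_a|D_{K_a}|\le CJ(1+|\varepsilon|)$. So \eqref{eq:M} holds with $q=3$, because $J^3/n=O^+(n^{-2/5})$.
\end{proof}

\section{Sieve TMLE with a fixed or data-adaptive sieve}\label{sec:adaptive}

\subsection{The scores of the fixed sieve}

It remains to bound $S_n(K_a)$ in \eqref{eq:expansion}. This term is zero if $\cS\subset\hS$. Otherwise we use the following classical facts \citep{deBoor76}. For any set of knots, the B-splines $B_i$ of degree $k$ are a basis of the splines with those knots. They are nonnegative and sum to one, and the support $I_i$ of $B_i$ consists of at most $k+1$ consecutive cells. There are linear functionals $\theta_i$ with $\theta_i(B_l)=1(i=l)$ and $|\theta_i(f)|\le C\sup_{I_i}|f|$, where $C$ depends only on $k$.

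\begin{lemma}\label{lem:score}
If $\Qb_n^*$ is a sieve TMLE for $\hS$ and {\rm(B1)--(B3)} hold, then $\sup_a|S_n(K_a)|=O_P^+(Jn^{-2/3})$.
\end{lemma}

\begin{proof}
Since $|S_n(K_a)|\le CJ\max_j|S_n(\phi_j)|$, it suffices to show that this maximum is $O_P^+(n^{-2/3})$. Let $f_j$ be $\phi_j$ minus a best uniform approximation from $\hS$. Using the B-splines on the knots of $\hS$, put
\[
e_j=f_j-\sum_{i:\,0\notin I_i}\theta_i(f_j)B_i .
\]
The $B_i$ in this sum vanish near $0$, so they are combinations of truncated powers and lie in $\hS$. Hence $S_n(\phi_j)=S_n(e_j)$. By (B3), $\max_j\|e_j\|_\infty=O_P^+(J^{-k^*})$.

Consider a cell of $\hS$ and the union of the supports $I_i$ that contain it. If this union contains neither $0$ nor a knot of $\cS$, then $f_j$ agrees on it with a combination of the $B_i$, and so $e_j=0$ on the cell. Only $O(J)$ cells remain. Thus $e_j$ is continuous with $O(J)$ polynomial pieces, and $\int_0^1|e_j'|\le CJ\|e_j\|_\infty$.

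With $\xi=\omega\varepsilon/g_0$ we have $S_n(e_j)=P_n[e_j\xi]+P_n[e_j\omega(\gamma\varepsilon-\Delta/g_n)]$. Writing $e_j(A)=e_j(1)-\int_0^11(A\le t)e_j'(t)\,dt$ in the first term gives
\[
|S_n(e_j)|\le C\|e_j\|_\infty\Big\{J\sup_t\big|P_n[1(A\le t)\xi]\big|+(P_n\gamma^2\,P_n\varepsilon^2)^{1/2}+(P_n\Delta^2)^{1/2}\Big\}.
\]
Condition on $X_1,\dots,X_n$ and order the observations by dose. Kolmogorov's maximal inequality shows that the supremum is $O_P(n^{-1/2})$. The other two terms are $O_P^+(n^{-1/3})$ by \eqref{eq:emp}. By \eqref{eq:J}, $\max_j|S_n(e_j)|=O_P^+(n^{-2/5}n^{-3/10})=O_P^+(n^{-2/3})$.
\end{proof}

\subsection{Asymptotic normality theorem}

\begin{theorem}\label{thm:main}
Let $\Qb_n^*$ be a sieve TMLE for a fixed or data-adaptive working model $\hS$ of any size. Assume {\rm(B1)--(B3)}, and let $\sigma_n^2(a)=P_0D_{K_a}^2/J$.

\smallskip\noindent{\bf (i) Inference for the projection.} Uniformly in $a$,
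\[
(n/J)^{1/2}(\Pi\psi_n^*-\Pi\psi_0)(a)=(n/J)^{1/2}(P_n-P_0)D_{K_a}+o_P(1).
\]
For each $a$,
\[
\sigma_n^{-1}(a)(n/J)^{1/2}(\Pi\psi_n^*-\Pi\psi_0)(a)\Rightarrow N(0,1).
\]
Moreover $\|\Pi\psi_n^*-\Pi\psi_0\|_\infty=O_P(r_n\sqrt{\log n})$. In particular, the band $\Pi\psi_n^*\pm r_n\log n$ has simultaneous coverage tending to one.

\smallskip\noindent{\bf (ii) Inference for the target function.} If {\rm(B4)} also holds, then every statement of {\rm(i)} holds with $\hPi\psi_n^*$ in place of $\Pi\psi_n^*$ and $\psi_0$ in place of $\Pi\psi_0$. In particular, $\|\hPi\psi_n^*-\psi_0\|_\infty=O_P^+(n^{-k^*/(2k^*+1)})$.
\end{theorem}

\begin{proof}
We have $P_0D_{K_a}=0$. Lemmas~\ref{lem:expansion} and~\ref{lem:score} give the expansion in (i), with remainder $O_P^+(n^{-1/15})$ by \eqref{eq:J}. Lemma~\ref{lem:clt} gives the normal limit and the uniform bound. Under (B4), the functions $\hPi\psi_n^*-\psi_0$ and $\Pi\psi_n^*-\Pi\psi_0$ differ by $o_P(r_n)$ uniformly, which proves (ii).
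\end{proof}

\noindent{\bf Remark (normalization):}
We divide the variance by $J$, as RDLL do in their Theorem~6.5. This factor is missing from the definition of the variance in their Theorems~3.4 and~4.2.

\section{Targeted HAL-MLE}\label{sec:lasso}

The Targeted HAL-MLE chooses its working model by a LASSO. Given a large finite dictionary of monomials and truncated powers, write $\|s\|_1$ for the $L_1$-norm of the coefficients of $s$. The targeting step minimizes $L_n(s)+\mu_n\|s\|_1$ over the span of the dictionary. If a bound on $\|s\|_1$ is imposed instead, $\mu_n$ denotes its Lagrange multiplier.

Refitting the selected coefficients without penalty yields a sieve TMLE, to which Theorem~\ref{thm:main} applies. Without refitting, the score equations are not solved exactly, and RDLL treat this case informally. Lemma~\ref{lem:expansion} still applies, and the optimality conditions of the LASSO take the place of Lemma~\ref{lem:score}. The idea of controlling scores by undersmoothing HAL is taken from \citet{vdLBC}.

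\begin{corollary}\label{cor:lasso}
Let $\Qb_n^*$ be the LASSO fit, and let $\cS$ be spanned by elements of the dictionary. Assume {\rm(B1)}, {\rm(B2)} and $\mu_n\sup_a\|K_a\|_1=o_P(r_n)$. Then the conclusions of Theorem~\ref{thm:main}{\rm(i)} hold. If $\|\Pi\psi_0-\psi_0\|_\infty=o(r_n)$, they also hold with $\psi_0$ in place of $\Pi\psi_0$.
\end{corollary}

\begin{proof}
At a minimizer, $|S_n(h)|\le\mu_n$ for every dictionary element $h$, whether or not it is selected. Hence $|S_n(K_a)|\le\mu_n\|K_a\|_1$. Apply \eqref{eq:expansion} and Lemma~\ref{lem:clt}.
\end{proof}

\section{Asymptotic normality for general target functions}\label{sec:general}

Now let $\Psi:\mathcal M\to D^{(k)}([0,1]^d)$ be any target function, and let $\cS$ and $\hS$ be spanned by tensor-product splines. Define $\phi$, $K_x$, $\Pi$ and $\hPi$ from a given inner product. For $h\in\cS+\hS$, suppose that $P\mapsto\langle h,\Psi(P)\rangle$ is pathwise differentiable. Its canonical gradient $D_{h,P}$ is linear in $h$. Let $P_n^*$ be a TMLE with $P_nD_{h,P_n^*}=0$ for all $h\in\hS$. Put $\psi_n^*=\Psi(P_n^*)$, $\psi_0=\Psi(P_0)$ and
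\[
R_n(x)=\langle K_x,\psi_n^*-\psi_0\rangle+P_0D_{K_x,P_n^*},\qquad
E_n(x)=(P_n-P_0)(D_{K_x,P_n^*}-D_{K_x,P_0}).
\]
Finally, let $F_j=D_{\phi_j-\hPi\phi_j,P_n^*}$ be the gradient in the direction of the $j$-th approximation residual.

\begin{assumption}\label{ass:gen}
\leavevmode
\begin{enumerate}
\item[{\rm(G1)}] {\bf Remainders:} $\|R_n\|_\infty+\|E_n\|_\infty=o_P(r_n)$.
\item[{\rm(G2)}] {\bf Moments:} condition \eqref{eq:M} holds for $G_x=D_{K_x,P_0}$.
\item[{\rm(G3)}] {\bf Residual gradients:} either $\cS\subset\hS$, or else $k\ge1$, $O$ takes values in a cube, and uniformly in $j$,
\[
\|F_j\|_{P_0}=O_P^+(J^{-k^*}),\qquad \|F_j\|_\mix=O_P^+(1),\qquad P_0F_j=O_P^+(J^{-k^*}n^{-1/3}).
\]
\end{enumerate}
\end{assumption}

Condition (G1) is (A4) and (A5) of RDLL, and (G2) makes their use of the central limit theorem precise. Their Lemma~6.4 imports positivity, entropy and bias conditions from the DRC without restating them for a general model. Condition (G3) is our reading of what its proof takes from them. The function $F_j$ has the size of the residual, it lies in a HAL class, and its mean is the product of the residual and a nuisance error.

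\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:gen}, the conclusions of Theorem~\ref{thm:main}{\rm(i)} hold for $x\in[0,1]^d$, with gradient $D_{K_x,P_0}$. If {\rm(B4)} also holds, so do those of Theorem~\ref{thm:main}{\rm(ii)}.
\end{theorem}

\begin{proof}
The score equations give $P_nD_{K_x,P_n^*}=\sum_j\phi_j(x)P_nF_j$. By the definitions of $R_n$ and $E_n$,
\[
(\Pi\psi_n^*-\Pi\psi_0)(x)=P_nD_{K_x,P_0}+R_n(x)+E_n(x)-\sum_j\phi_j(x)P_nF_j .
\]
The sum vanishes if $\cS\subset\hS$. Otherwise $\max_jN_n(F_j)=O_P^+(1)$ by (G3) and \eqref{eq:J}. Lemma~\ref{lem:moment} with $T_n=P_n-P_0$, together with the bound on $P_0F_j$, gives $\max_j|P_nF_j|=O_P^+(n^{-2/3})$. In this section, as in (B1) and in Lemma~6.1 of RDLL, the sieve is taken to satisfy $\sup_x|\phi(x)|^2\le CJ$. The sum is therefore $O_P^+(Jn^{-2/3})=o_P(r_n)$ uniformly in $x$. Now (G1), Lemma~\ref{lem:clt} and, for part (ii), (B4) give the conclusions.
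\end{proof}

The imported conditions can also be read as saying directly that $\sum_j\phi_j(x)(P_n-P_0)F_j$ and $\sum_j\phi_j(x)P_0F_j$ are uniformly $o_P(r_n)$. Under that reading the displayed identity proves the theorem without (G3).

\section{Discussion}\label{sec:discussion}

Three features make the argument short.
\begin{itemize}
\item The dependence of the nuisance fits on the sample is handled once, by Lemma~\ref{lem:moment}. That lemma needs only mixed first derivatives, and it imposes no density condition on $W$.
\item The remainder is bounded as a vector, so uniformity in the dose costs one application of Cauchy--Schwarz.
\item The targeting method enters the expansion through the single term $S_n(K_a)$. Under (B1) and (B2), the expansion in Theorem~\ref{thm:main}(i) holds if and only if this term is uniformly $o_P(r_n)$.
\end{itemize}

Condition (B3) and the second half of (B4) are real restrictions on a data-adaptive sieve. We do not prove that a cross-validated LASSO satisfies them, and neither do RDLL. Corollary~\ref{cor:lasso} avoids both. In exchange it projects the fit onto a prespecified sieve and requires a small penalty, measured by a quantity that can be computed from the data.

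\appendix
\section*{Appendix}

\section{The uniform approximation hypothesis}

\begin{proposition}\label{prop:width}
Fix $M>0$. If $\cS$ is spanned by $J$ splines of order $k$ on $[0,1]^d$, then
\[
\sup_{\psi\in D_M^{(k)}}\ \inf_{s\in\cS}\|\psi-s\|_\infty\ge c\,(J+1)^{-k}.
\]
\end{proposition}

\begin{proof}
On the first coordinate axis there is an interval of length $1/(J+1)$ on whose interior every $s\in\cS$ is a polynomial of degree at most $k$. Let $u$ be its midpoint. A fixed multiple of $(x_1-u)_+^k$ belongs to $D_M^{(k)}$. By rescaling, the distance of $(x_1-u)_+^k$ from those polynomials on that interval is $(J+1)^{-k}$ times the distance of $(t-\frac12)_+^k$ from them on $[0,1]$, which is positive.
\end{proof}

Theorems~3.4, 4.2, 6.3 and~6.5 of RDLL all assume that this supremum is $O^+(J^{-k-1})$. That cannot hold when $J$ grows as a power of $n$, as it does in their proofs.

\section{Equally spaced knots}

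We check that Assumption~\ref{ass} can be met. Let $\mathcal V_N$ be the space of all splines of degree $k$ on $N$ equal cells. Rescaling each cell gives
\begin{equation}\label{eq:inverse}
\|s\|_\infty\le CN^{1/2}\|s\|,\qquad \|s'\|_\infty\le CN^{3/2}\|s\|,\qquad s\in\mathcal V_N .
\end{equation}
For $\cS=\mathcal V_N$ we have $|\phi(a)|^2=\sup_{s\in\cS}s(a)^2/\|s\|^2\asymp J$. The upper bound is \eqref{eq:inverse}, and the lower bound follows by choosing a B-spline with $B_i(a)\ge1/(k+1)$.

If $\psi_0^{(k)}$ is Lipschitz, its best uniform approximation error is $O(J^{-k^*})$ \citep{deBoor68}. For $\omega\equiv1$, the sup-norm of the operator $\Pi$ is bounded in terms of $k$ alone \citep{Shadrin}. The first half of (B4) then holds whenever $J/n^{1/(2k^*+1)}\to\infty$.

Finally, (B2) is inherited from the initial estimators. The next result covers least squares and LASSO targeting over any subset of an equally spaced dictionary.

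\begin{proposition}\label{prop:inherit}
Assume {\rm(B1)}, let $\omega$ be Lipschitz, and suppose that {\rm(B2)} holds with $\Qb_n$ in place of $\Qb_n^*$. If $s_n\in\mathcal V_N$ for a nonrandom $N\le n^{2/9}$ and $L_n(s_n)\le L_n(0)$, then {\rm(B2)} holds for $\Qb_n^*=\Qb_n+v_ns_n$.
\end{proposition}

\begin{proof}
Let $\zeta$ be an orthonormal basis of $\mathcal V_N$, so that $|\zeta|^2\le CN$. The squared Frobenius norm of $(P_n-P_0)\zeta\zeta^\top$ has expectation at most $CN^2/n\to0$. Hence, with probability tending to one, $P_ns^2\asymp\|s\|^2$ for all $s\in\mathcal V_N$. The inequality $L_n(s_n)\le L_n(0)$ reads
\[
P_n[\omega v_ns_n^2/g_n]\le2P_n\big[s_n\omega\{\varepsilon/g_0+\gamma\varepsilon-(\Qb_n-\Qb_0)/g_n\}\big].
\]
We have $|P_n[\zeta\omega\varepsilon/g_0]|=O_P((N/n)^{1/2})$, and $|P_n[\zeta\omega\varepsilon\gamma]|=O_P^+(N^{1/2}n^{-2/3})$ by Lemma~\ref{lem:moment}. Using \eqref{eq:emp} for the last term, the right side is $\|s_n\|O_P^+(n^{-1/3})$. The left side is at least $c\|s_n\|^2/\|g_n\|_\infty^2$. Thus $\|s_n\|=O_P^+(n^{-1/3})$. By \eqref{eq:inverse} $s_n$ is small, and by \eqref{eq:leibniz} so is $v_ns_n$.
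\end{proof}

\section{Example: the conditions on the adaptive sieve cannot be omitted}

One might hope that it suffices for both sieves to approximate smooth functions at rate $J^{-k^*}$. It does not. Let $W$ be constant, $A$ uniform, and $Y\sim N(0,1)$ independent of $A$. Take $\omega=g_n=1$ and $\Qb_n=0$. Let $\cS=\mathcal V_{2N}$, and let $\hS$ be $\mathcal V_{3N}$ or $\mathcal V_{4N}$, with kernel $\hat K_a$. Then $\psi_0=0$, and $\psi_n^*$ is the least squares fit in $\hS$. Conditions (B1) and (B2) hold by the preceding section.

Lemma~\ref{lem:expansion}, applied to the nonrandom sieve $\hS$, gives
\[
\langle h,\psi_n^*\rangle=P_n[(\hPi h)(A)Y]+\|h\|\,o_P(n^{-1/2})\qquad\text{uniformly in }h.
\]
So the unscaled remainders in parts (i) and (ii) of Theorem~\ref{thm:main} equal $P_n[h_a(A)Y]+o_P(r_n)$, with $h_a=\hPi K_a-K_a$ and $h_a=\hat K_a-K_a$ respectively. Given the doses, $P_n[h_a(A)Y]$ is centered normal with variance $P_nh_a^2/n$. Since $h_a\in\mathcal V_{12N}$, we have $P_nh_a^2\asymp\|h_a\|^2$ with probability tending to one. The uniform expansion therefore fails whenever $\int_0^1\|h_a\|^2da\ge cJ$.

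\medskip\noindent{\bf Part (i) without (B3):}
Take $\hS=\mathcal V_{3N}$. The integral equals $\sum_j\|\phi_j-\hPi\phi_j\|^2$ for any orthonormal basis of $\cS$. Choose a basis containing at least $cJ$ normalized interior B-splines with disjoint supports. Each has a knot at the midpoint of a cell of $\hS$, so by rescaling its distance from $\hS$ is at least $c$. The integral is at least $cJ$, and the expansion in (i) fails.

\medskip\noindent{\bf Part (ii) without the second half of (B4):}
Take $\hS=\mathcal V_{4N}\supset\cS$, so that (B3) holds. The integral equals $\dim\hS-\dim\cS=2N\ge cJ$, and the expansion in (ii) fails.

\end{document}
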